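# Equilibrium predictions that ignore silent outsiders depend only on topology and index

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistical theory of games has to say how likely each Nash equilibrium is. It also has to be applied to models that leave people out. Call a group of outsiders *silent* if, whatever the modeled players do, the group has exactly one equilibrium, and in that equilibrium it leaves the utilities of the modeled players untouched. I prove that two finite games with disjoint sets of players can both be obtained from one finite game by deleting silent outsiders if and only if some semialgebraic homeomorphism between their equilibrium sets preserves the index of every component. Every such homeomorphism arises this way. No genericity is assumed.

This determines all rules for weighting equilibria, on games with finitely many of them, that ignore silent outsiders. Equilibria of equal index must be equally likely. If unrelated games are also predicted independently, the only probabilities possible on regular games are the uniform ones. If instead the rule also ignores every group that has no power over the modeled players, its weights on regular games must be the indices, some of which are negative. On the class of all finite games, no rule that assigns distributions over equilibria ignores silent outsiders. Rules that assign probabilities to components can do so. If they also exclude components on which a weakly dominated move is certain, they exclude every component of index zero.

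**Keywords:** Noncooperative Games, Predictive Game Theory, Equilibrium Selection, Fixed Point Index, Small Worlds

## 1. Introduction

Suppose a statistician is handed the utility functions of some rational players and is asked for odds on the equilibrium they will play. Her game is never the whole world. Other people watch those players and react to them, and some could interfere but choose not to. A second statistician might model those other people and leave out the first group. In this paper I determine which odds can be quoted if the two statisticians are never to contradict each other.

### 1.1 Background

Wolpert (2008) proposed that the prediction for a game should be a probability distribution over joint strategies, and called this program Predictive Game Theory (PGT). One of its aims is to supply the relative probabilities of the Nash Equilibria (NE) of a game, and from them a single Bayes optimal prediction. For perfectly rational players he weights an equilibrium $q$ by $e^{\alpha S(q)}$, where $S$ is Shannon entropy, while noting that other priors could be used. Econometricians face the same choice. Some take the equilibria to be equally likely (Kooreman (1994)), and others fit weights that depend on features of each equilibrium (Bajari et al. (2010)). The theory of Harsanyi and Selten (1988) puts all the weight on one equilibrium.

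Two lines of work bear on which of these choices can be defended. The first asks for consistency across games. Norde et al. (1996) and Brandl and Brandt (2023) give axioms under which no NE can be discarded. These results concern sets of equilibria and do not constrain probabilities. The small worlds axiom of Mertens (1992) asks that solutions be unaffected by added players who have no influence on the original ones. Govindan and Wilson (2012, 2025) combine invariance under added players and strategies with backward induction and related requirements, and derive stability for generic extensive form games. Theirs is the closest earlier use of the kind of axiom studied here.

The second line gives strategic meaning to the fixed point index. A component of equilibria has nonzero index exactly when it is uniformly hyperstable (Govindan and Wilson (2005)). A regular equilibrium has index $+1$ exactly when it can be made unique by adding inferior replies (Govindan et al. (2023a)). The index also governs which equilibria can appear near a component when an equivalent game is perturbed (Govindan et al. (2023b)). Those theorems characterize properties of one component. The main theorem below classifies whole games.

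### 1.2 Approach of this paper

I do not choose a prior or a likelihood. I impose one requirement on the prediction itself.

Divide the players of a game into insiders and outsiders. Suppose that for every joint strategy of the insiders, the outsiders have exactly one NE among themselves. Suppose also that under this NE the insiders' utilities are, with probability one, those of a fixed game $G$. The outsiders then bring no selection problem of their own, and if they are in equilibrium they never change what an insider receives. I call them **silent**. A prediction rule is **coherent** if deleting silent outsiders does not change its prediction for the insiders.

The main result, Theorem 13, says exactly which pairs of games this requirement ties together. Let $G$ and $G'$ be any finite games with disjoint sets of players. Let $h$ be any semialgebraic homeomorphism between their equilibrium sets that preserves the indices of components. Then there is one finite game in which everyone outside $G$ is silent for $G$, everyone outside $G'$ is silent for $G'$, and the equilibria of the two are matched by $h$. No other matching can occur. For regular games, the outsiders who could interfere can be made to prefer strictly not to (Theorem 14).

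So a coherent rule cannot use entropy, payoffs, risk dominance or the size of supports to distinguish equilibria of equal index. It can use only the topology of the equilibrium set and the indices. Theorems 15 and 16 work out what this means for games with finitely many equilibria. Proposition 17 and Theorem 18 treat all finite games.

The proof has two parts. I first allow the players' incentives to be arbitrary continuous semialgebraic functions, and prove the classification in that setting by obstruction theory. I then show that any such incentives can be produced exactly by additional players who always have a unique equilibrium.

The rest of this section fixes notation. Section 2 collects the standard results I use. Section 3 proves the classification, and Section 4 applies it to prediction. Section 5 describes the limits of the results.

### 1.3 Notation

Player $i$ of a finite game $G$ has a finite set of moves $X_i$, a utility function $u^i$ and a mixed strategy $q_i$. The set of joint mixed strategies is a product of simplices, $\Delta_G$. As in Wolpert (2008), the **environment** of $i$ is the vector
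$$U^i_q(x_i)=\mathbb E_{q_{-i}}(u^i\mid x_i).$$
I write $U_q$ for the list of all the environments and $E(G)$ for the set of NE. A **component** is a connected component.

A **box** is a product of compact intervals of positive length. $\Pi_K$ is the nearest point projection onto a compact convex set $K$. The Euclidean norm is $|\cdot|$, and $t_+=\max(t,0)$. Throughout, a **semialgebraic map** is a continuous map with a semialgebraic graph.

## 2. Mathematical background

This section contains only standard material.

### 2.1 Semialgebraic sets

I use the following facts from Bochnak et al. (1998), Chapters 2 and 9.

- **Definability.** A set defined by a first order formula in polynomial inequalities is semialgebraic. It has finitely many components, and each is semialgebraic.
- **Triangulation.** A compact semialgebraic set has a semialgebraic triangulation in which finitely many given closed semialgebraic subsets are subcomplexes.
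- **Extension.** A semialgebraic map into $\mathbb R^d$, defined on a closed semialgebraic subset of a compact semialgebraic set, extends to a semialgebraic map on the whole set. Composing with a projection keeps the extension inside any box that contains the original values.
- **Finiteness.** An open semialgebraic subset of $\mathbb R^d$ has the form $\{\max_k\min_l f_{kl}>0\}$ for finitely many polynomials $f_{kl}$.

**Lemma 1** *Let $W_0\subseteq W$ be compact semialgebraic sets. Let $F:W\to\mathbb R^d\setminus\{0\}$ be continuous, and semialgebraic on $W_0$. Then some semialgebraic map $W\to\mathbb R^d\setminus\{0\}$ agrees with $F$ on $W_0$.*

**Proof** Let $F_1$ be a semialgebraic extension of $F|_{W_0}$. Approximate $F-F_1$ within $\epsilon$ in each coordinate by a polynomial map. Replace each coordinate $f$ of that map by $(f-\epsilon)_+-(-f-\epsilon)_+$, and call the result $F_2$. Then $F_2$ vanishes on $W_0$, and $F_1+F_2$ is within $2\epsilon$ of $F$ in each coordinate. For small $\epsilon$ it has no zero. **QED.**

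### 2.2 The fixed point index

Let $T$ be a continuous self-map of a polytope. Each relatively open set with no fixed point on its relative boundary has an integer **index**. The index is additive over disjoint sets and multiplicative for product maps. It is invariant under homotopies that keep fixed points off the boundary, and it equals 1 on the whole polytope. The index of an isolated component of fixed points is that of a small neighborhood. If the component lies in the interior of a box, this is the degree of $\mathrm{id}-T$ around it. See Dold (1972) and Granas and Dugundji (2003) for these properties and the next two facts.

- **Duality.** Let $Q\subset\mathbb R^D$ be a box, with $D\ge2$. Let $v:Q\to\mathbb R^D$ be semialgebraic, with zero set $\Gamma\subset\operatorname{int}Q$. Then
$$H^{D-1}(Q\setminus\Gamma)\cong H^D(Q,Q\setminus\Gamma)\cong H_0(\Gamma).$$
If $\iota$ generates $H^{D-1}(\mathbb R^D\setminus\{0\})$, then $v^*\iota$ corresponds, up to a fixed sign, to the list of degrees of $v$ around the components of $\Gamma$.
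- **Hopf's extension theorem.** Let $O\subset\mathbb R^D$ be bounded, open and connected. If a continuous $v:\overline O\to\mathbb R^D$ has no zero on $\partial O$ and has degree zero, then $v|_{\partial O}$ extends continuously to $\overline O$ without zeros.

The NE of $G$ are the fixed points of $q\mapsto\Pi_{\Delta_G}(q+U_q)$ (Gul et al. (1993)). The index of a component of $E(G)$ is its index for this map. It agrees with the other usual definitions (Demichelis and Germano (2000)).

For an equilibrium $q$, let $J$ be the orthogonal projection onto the tangent space of the smallest face of $\Delta_G$ containing $q$. The equilibrium is **regular** if every unused move is strictly worse than the used ones, and $J(DU_q)J$ is invertible on that tangent space. A game is regular if all its equilibria are. Almost all games are regular (Harsanyi (1973)). A regular game has $2m+1$ equilibria for some $m\ge0$, of which $m+1$ have index $+1$ and $m$ have index $-1$. Strict equilibria have index $+1$.

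## 3. Games with silent outsiders

### 3.1 Extensions

**Definition 2** *Let the players of a finite game $G$, the insiders, also be players of a finite game $\widehat G$, with the same moves. Call the other players of $\widehat G$ outsiders. Then $\widehat G$ is an **extension** of $G$ if the following hold for every $q\in\Delta_G$.*

*i) With the insiders held at $q$, the outsiders have exactly one NE, $\rho(q)$.*

*ii) For every insider $i$, every joint move $x$ of the insiders, and every joint move $y$ in the support of $\rho(q)$,*
$$\widehat u^i(x,y)=u^i(x).$$

*The extension is **strict** if, in addition, every outsider whose move can affect an insider's utility has a unique best reply at $(q,\rho(q))$, for every $q$.*

The equilibria of $\widehat G$ are the pairs $(q,\rho(q))$ with $q\in E(G)$. So a common extension of $G$ and $G'$ **induces** a bijection $E(G)\to E(G')$. The problem is to find all bijections that arise this way.

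### 3.2 Systems and their reductions

Solving out some of the players of a game usually destroys multilinearity. I therefore work in a larger class.

**Definition 3** *A **system** is a pair $(K,V)$. Here $K\subset\mathbb R^d$ is a finite product of named factors, each a simplex or an interval, and $V:K\to\mathbb R^d$ is a semialgebraic map, called the field. A point $x\in K$ is a **solution** if*
$$\langle V(x),x'-x\rangle\le0\quad\text{for all }x'\in K.$$

*A system $(K_1\times K_2,(V_1,V_2))$ **reduces** to $(K_1,\overline V)$ if for every $x\in K_1$ the system $(K_2,V_2(x,\cdot))$ has exactly one solution $\rho(x)$, and $\overline V(x)=V_1(x,\rho(x))$.*

The solutions are the fixed points of $x\mapsto\Pi_K(x+V(x))$, and I use this map to define their indices. The solution condition holds on a product exactly when it holds in each factor. A game is the system $(\Delta_G,U)$, and an extension of $G$ reduces to $G$.

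An interval factor with field $V^i$ can be identified affinely with the strategies of a two-move player whose field is $(0,V^i)$. This changes neither solutions nor reductions. It changes the fixed point map only by a positive step size in that coordinate. Varying the step size preserves the fixed points, so the indices are unchanged too.

**Lemma 4** *Reductions compose. Under a reduction, projection is a semialgebraic homeomorphism between the two solution sets, and it preserves the index of every component.*

**Proof** Suppose a system on $K_1\times K_2\times K_3$ reduces to one on $K_1\times K_2$ through $\sigma(x_1,x_2)$, and that this reduces to one on $K_1$ through $\rho(x_1)$. Given $x_1$, a pair $(x_2,x_3)$ solves the last two blocks exactly when $x_3=\sigma(x_1,x_2)$ and $x_2=\rho(x_1)$. This proves the first claim.

For a single reduction, the graph of $\rho$ is compact and semialgebraic, so $\rho$ is a semialgebraic map. The solutions of the large system are the points $(x,\rho(x))$ for which $x$ solves the small one. This gives the homeomorphism.

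Let $(\Phi_1,\Phi_2)$ and $\overline\Phi$ be the two fixed point maps. Let $O$ be an open neighborhood of a component $C$ of the small system, whose closure contains no other solution. Fix $y_0\in K_2$, and consider in turn the homotopies
$$\big((1-t)\Phi_1(x,y)+t\overline\Phi(x),\ \Phi_2(x,y)\big),\qquad
\big(\overline\Phi(x),\ (1-t)\Phi_2(x,y)+ty_0\big).\tag{1}$$
At a fixed point of the first, $y=\rho(x)$, so $\Phi_1(x,y)=\overline\Phi(x)$. Hence in both homotopies every fixed point has $x=\overline\Phi(x)$, and none lies on the boundary of $O\times K_2$. The final map is the product of $\overline\Phi$ and a constant. Its index on $O\times K_2$ is that of $C$. **QED.**

Say that two systems on disjoint sets of factors are **linked by $h$** if some system reduces to both, and $h$ is the resulting bijection between their solution sets. Below I rename factors whenever that is needed to make them disjoint.

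**Lemma 5** *If $\Sigma$ is linked to $\Sigma'$ by $h$, and $\Sigma'$ is linked to $\Sigma''$ by $h'$, then $\Sigma$ is linked to $\Sigma''$ by $h'\circ h$.*

**Proof** Write $\Sigma'=(K,V)$. Arrange that the two linking systems share only the factors of $K$, and write them as $(K\times L_j,(A_j,B_j))$ for $j=1,2$. On $K\times L_1\times L_2$ take the field
$$\big(A_1(x,y_1)+A_2(x,y_2)-V(x),\ \ B_1(x,y_1),\ \ B_2(x,y_2)\big).\tag{2}$$
Given $(x,y_1)$, the last block has a unique solution, and there $A_2=V$. So this system reduces to the first linking system. By symmetry it reduces to the second. By Lemma 4 it reduces to $\Sigma$ and to $\Sigma''$. Each of its solutions projects to solutions of the two linking systems with the same $x$, so the induced map is $h'\circ h$. **QED.**

### 3.3 Linking systems with the same solutions

For a semialgebraic self-map $T$ of a box $Q$, let $[T]$ denote the system $(Q,T-\mathrm{id})$. Its fixed point map is $T$.

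Part (i) of the next lemma mirrors the commutativity property of the index. Part (ii) uses the change of variables of Kohlberg and Mertens (1986).

**Lemma 6** *i) If $f:Q\to Q'$ and $g:Q'\to Q$ are semialgebraic maps of boxes, then $[g\circ f]$ is linked to $[f\circ g]$ by $f$.*

*ii) Every system is linked to some $[T]$ with $T:Q\to\operatorname{int}Q$.*

**Proof** For (i), use the field $(g(y)-x,\ f(x)-y)$ on $Q\times Q'$. Given $x$, the second block has the unique solution $f(x)$. Given $y$, the first has the unique solution $g(y)$.

For (ii), let the system be $(K,V)$. Choose a box $Q$ whose interior contains every point $x+V(x)$. On $K\times Q$ use the field
$$(z-x,\ \ x+V(x)-z).$$
Given $x$, the second block has the unique solution $z=x+V(x)$, and the first block becomes $V(x)$. Given $z$, the first block has the unique solution $x=\Pi_Kz$. The second block then becomes $T(z)-z$, where $T(z)=\Pi_Kz+V(\Pi_Kz)$. **QED.**

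The next two lemmas share the following hypotheses. The box $Q\subset\mathbb R^D$ has dimension $D\ge2$. The semialgebraic maps $T_0,T_1:Q\to\operatorname{int}Q$ have the same fixed point set $\Gamma$, and the same index on each of its components. Put $v_j=T_j-\mathrm{id}$.

**Lemma 7** *There is a semialgebraic map $F:(Q\setminus\Gamma)\times[0,1]\to\mathbb R^D\setminus\{0\}$ with $F(\cdot,0)=v_0$ and $F(\cdot,1)=v_1$, such that $F(x,t)$ lies on the segment from $v_0(x)$ to $v_1(x)$ whenever $x\in\partial Q$.*

**Proof** Triangulate $Q$ with $\Gamma$ and $\partial Q$ as subcomplexes. After one barycentric subdivision, every simplex whose vertices lie in $\Gamma$ lies in $\Gamma$. Let $L$ be the union of the simplices with no vertex in $\Gamma$. Then $\partial Q\subseteq L$. Shrinking the barycentric coordinates of the vertices in $\Gamma$ to zero, and renormalizing, gives a semialgebraic deformation retraction $r_s$ of $Q\setminus\Gamma$ onto $L$. It fixes $L$ pointwise.

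I first construct the homotopy on $L$. On $\partial Q$ prescribe $(1-t)v_0+tv_1$. This is nonzero because $(1-t)T_0(x)+tT_1(x)$ is an interior point. The obstructions to extending this to a homotopy from $v_0|_L$ to $v_1|_L$ lie in the groups
$$H^j\big(L,\partial Q;\ \pi_j(S^{D-1})\big)$$
(Spanier (1966), Chapter 8). They vanish for $j<D-1$ and for $j>D$.

The group for $j=D$ also vanishes. By Brouwer's theorem $\Gamma$ is nonempty, so some $D$-simplex is not in $L$. Starting from any $D$-simplex $\sigma$ of $L$, pass through distinct adjacent $D$-simplices until first leaving $L$. The faces crossed lie in $L$ and not in $\partial Q$. A signed sum of their dual cochains has coboundary, in $L$, equal to the dual cochain of $\sigma$. So every $D$-cochain is a relative coboundary, for any coefficient group.

For $j=D-1$, the restriction $H^{D-1}(L,\partial Q)\to H^{D-1}(L)$ is injective, since $\widetilde H^{D-2}(\partial Q)=0$. It sends the primary obstruction to $\pm(v_1^*\iota-v_0^*\iota)$. This class is zero, by duality and the equality of the indices.

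So a continuous homotopy exists on $L$. By Lemma 1 there is a semialgebraic one, $F_L$, with the same prescribed values. For $x\in Q\setminus\Gamma$, concatenate the three paths
$$s\mapsto v_0(r_sx),\qquad s\mapsto F_L(r_1x,s),\qquad s\mapsto v_1(r_{1-s}x).$$
This is the required $F$. **QED.**

The next step is the main one. It places this homotopy in a thin region around the graph of $T_0$, where it changes one reduction and leaves the other alone.

**Lemma 8** *The systems $[T_0]$ and $[T_1]$ are linked by the identity map of $\Gamma$.*

**Proof** Multiply $F$ by a positive function so that
$$|F(x,t)|=(1-t)|v_0(x)|+t|v_1(x)|.$$
For $(x,y)\in Q\times Q$ put $w=y-x$. If $x\notin\Gamma$, also put $s=|w-v_0(x)|/|v_0(x)|$. Define
$$a(x,y)=\begin{cases}
w & \text{if }x\in\Gamma\text{ or }s\ge\frac12,\\
(4s-1)\,w+(2-4s)\,v_0(x) & \text{if }\frac14\le s\le\frac12,\\
F(x,1-4s) & \text{if }s\le\frac14.
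\end{cases}\tag{3}$$

The formulas agree where they overlap, so $a$ is continuous wherever $x\notin\Gamma$. Now let $x_0\in\Gamma$. Near $(x_0,y_0)$ with $y_0\ne x_0$, only the first formula applies. Near $(x_0,x_0)$ we have $|a|\le\max(|w|,|v_0|,|v_1|)$, which tends to zero. So $a$ is a semialgebraic map.

I claim that for each $y$ the only solution of $(Q,a(\cdot,y))$ is $x=y$. If $x=y$, then $x\in\Gamma$ or $s=1$, so $a=0$ and $x$ is a solution.

Suppose $x\neq y$. Then $a\ne0$. This is clear in the first and third cases of Eq. 3, and in the second case $|a-v_0|\le|v_0|/2$. So $x$ is not a solution if it is an interior point. If $x\in\partial Q$, then in all three cases $a$ is a positive multiple of $y'-x$, where $y'\in Q$ is a convex combination of $y$, $T_0(x)$ and $T_1(x)$. Hence $\langle a,y'-x\rangle>0$, and again $x$ is not a solution. This proves the claim.

Now take the field $(a(x,y),\ T_0(x)-y)$ on $Q\times Q$. Given $y$, the first block forces $x=y$, and the second block becomes $v_0(y)$. Given $x$, the second block forces $y=T_0(x)$. Then either $x\in\Gamma$ and $a=0$, or $s=0$. In both cases the first block becomes $v_1(x)$. So the system reduces to both $[T_0]$ and $[T_1]$. Its solutions are the pairs $(x,x)$ with $x\in\Gamma$. **QED.**

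**Proposition 9** *Two systems are linked by $h$ if and only if $h$ is a semialgebraic homeomorphism between their solution sets that preserves the index of every component.*

**Proof** Necessity is Lemma 4. For sufficiency, Lemmas 4, 5 and 6(ii) let us assume that the systems are $[T]$ and $[T']$, with $T:Q\to\operatorname{int}Q$ and $T':Q'\to\operatorname{int}Q'$.

I move both solution sets onto the graph of $h$, a device due to Klee (1955). Extend $h$ to a semialgebraic map $k:Q\to\operatorname{int}Q'$, and extend $h^{-1}$ to $k':Q'\to\operatorname{int}Q$. On $Q\times Q'$ define
$$T_0(z,z')=\big(Tz,\ k(Tz)\big),\qquad T_1(z,z')=\big(k'(T'z'),\ T'z'\big).$$
Both maps have the graph of $h$ as their fixed point set.

Apply Lemma 6(i) with $f(z)=(Tz,k(Tz))$ and with $g$ the projection onto $Q$. It links $[T]$ to $[T_0]$ by $z\mapsto(z,hz)$. In the same way $[T']$ is linked to $[T_1]$ by $z'\mapsto(h^{-1}z',z')$. By Lemma 4 and the hypothesis on $h$, the maps $T_0$ and $T_1$ have the same index on each component. Lemma 8 links them, and Lemma 5 composes the three links to give $h$. **QED.**

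### 3.4 Turning systems into games

Using players to do arithmetic goes back to Bubelis (1979), and is central to Daskalakis et al. (2009). Datta (2003), Levy (2016) and Vigeral and Viossat (2016) represent algebraic and semialgebraic objects by equilibria. Definition 2 needs the entire equilibrium of the added players to be unique at every input, so I give a construction with that property.

All added players have moves $\{0,1\}$. A **gate** consists of three of them, indexed by $j\in\mathbb Z/3$, with utilities
$$x_j\,(\xi+x_{j-1}-2x_{j+1}).$$
Here $\xi$ is a function of the moves of players outside the gate. Its expectation $v$ is the **input** of the gate.

**Lemma 10** *If $v<1$, the gate has exactly one equilibrium. In it, each of the three players makes move 1 with probability $v_+$.*

**Proof** Let $y_j$ be the probability that player $j$ makes move 1. Her gain from that move is $g_j=v+y_{j-1}-2y_{j+1}$.

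Suppose $y_j=1$ in an equilibrium. Then $g_{j-1}<0$, so $y_{j-1}=0$. From $g_j\ge0$ we get $v\ge2y_{j+1}\ge0$. Hence $g_{j+1}=v+1>0$, so $y_{j+1}=1$ and $v\ge2$, a contradiction. Therefore every $y_j<1$. So every $g_j\le0$, with equality when $y_j>0$.

If only $y_j$ is positive, then $v=g_j=0$ and $g_{j+1}=y_j>0$, which is impossible. If only $y_j$ and $y_{j+1}$ are positive, then $v=2y_{j+1}>0$ and $g_{j+1}=v+y_j>0$, which is also impossible.

If none is positive, the equilibrium condition is $v\le0$. If all are positive, they solve $g_0=g_1=g_2=0$. This linear system has eigenvalues $\omega^{-1}-2\omega\ne0$, where $\omega^3=1$. So its only solution is $y_j=v$ for all $j$, which requires $v>0$. **QED.**

Let $K$ be the joint strategy space of some players. A **device** is a finite set of added players who have exactly one equilibrium for every $p\in K$. Call $\phi:K\to\mathbb R$ **available** if, for some device, $\phi(p)$ is the expectation of a fixed function of all the moves, under $p$ and that equilibrium.

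**Lemma 11** *Every semialgebraic map $\phi:K\to\mathbb R$ is available.*

**Proof** Constants and coordinates of $p$ are available. Placing devices side by side shows that linear combinations of available functions are available.

If $\phi$ is available, append a gate with input $\phi/M$, where $M>\max|\phi|$. The earlier players are unaffected, so the result is a device, and $\phi_+$ is available. Hence so are maxima and minima of available functions.

For a product $\phi\psi$, use four new gates for $\phi_+$, $(-\phi)_+$, $\psi_+$ and $(-\psi)_+$. Distinct players randomize independently, so $\phi\psi$ is the expectation of a bilinear function of moves in these gates. Thus every expression built from polynomials by maxima and minima is available.

Now let $\phi$ be any semialgebraic map, rescaled to take values in $(0,1)$. Introduce a player $s$ who makes move 1 with probability $y$. The sets $\{y<\phi(p)\}$ and $\{y>\phi(p)\}$ are relatively open in the compact set $K\times[0,1]$. By the finiteness theorem, they are the sets on which two functions $\lambda_+$ and $\lambda_-$ of the form $(\max_k\min_lf_{kl})_+$ are positive.

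Build a device over $K\times[0,1]$ in which two gate players, with moves $x_+$ and $x_-$, make move 1 with probabilities $\lambda_+/M$ and $\lambda_-/M$. Give $s$ the utility $x_s(x_+-x_-)$. If $y<\phi(p)$, then $s$ strictly prefers move 1, although $y<1$. If $y>\phi(p)$, she strictly prefers move 0, although $y>0$. If $y=\phi(p)$, she is indifferent. So $s$ and the other added players form a device over $K$, and in its equilibrium $y=\phi(p)$. **QED.**

**Lemma 12** *Let $(K,V)$ be a system whose factors are the strategy simplices of some players. Give those players arbitrary utilities $u_0^i$, with environments $U_0^i$. Then there is a finite game, consisting of these players and a device, that reduces to $(K,V)$ and has the following property. Whenever $V^i(p)=U_0^i(p)$, the utility of $i$ equals $u_0^i$ for every joint move of the device in the support of its equilibrium at $p$.*

**Proof** For each player $i$ and move $c$, put
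$$g_{ic}(p)=V^i(p)(c)-U^i_0(p)(c).$$
Choose $M$ larger than all the $|g_{ic}|$. By Lemma 11 there is a device containing gates with inputs $g_{ic}/M$ and $-g_{ic}/M$. Let $y^+_{ic}$ and $y^-_{ic}$ be the moves of one player from each of these two gates. Give player $i$ the utility
$$u_0^i(x)+M\big(y^+_{i x_i}-y^-_{i x_i}\big),\tag{4}$$
omitting any term $y^\pm_{ic}$ for which $(\pm g_{ic})_+$ is identically zero.

When the device is in equilibrium, the environment of $i$ is $U_0^i+(g_{i\cdot})_+-(-g_{i\cdot})_+=V^i$. If $g_{ic}(p)=0$ for all $c$, then all the moves $y^\pm_{ic}$ equal 0 with probability one. **QED.**

### 3.5 The classification

**Theorem 13** *Let $G$ and $G'$ be finite games with disjoint sets of players, and let $h:E(G)\to E(G')$ be a map. The following two conditions are equivalent.*

*i) Some finite game is an extension of both $G$ and $G'$, and induces $h$.*

*ii) The map $h$ is a semialgebraic homeomorphism that preserves the index of every component.*

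**Proof** Extensions are reductions, so Lemma 4 shows that (i) implies (ii).

Assume (ii). Proposition 9 gives a system $(K,V)$ that reduces to $G$ and $G'$ and induces $h$. Regard its interval factors as two-move players. Apply Lemma 12, taking $u_0^i$ to be the given utility for each player of $G$ or $G'$, and zero for the others. Call the resulting game $\widehat G$.

Reductions compose, so $\widehat G$ reduces to $G$. This gives condition (i) of Definition 2. Fix $q\in\Delta_G$, and let $p\in K$ consist of $q$ and the response to it. For each player $i$ of $G$ we have $V^i(p)=U_q^i=U^i_0(p)$. So Lemma 12 gives condition (ii). The same argument applies to $G'$, and the induced map is still $h$. **QED.**

**Example 1** *Take the coordination game in Example 1 of Wolpert (2008). Both players receive 2 at $(A,A)$, 1 at $(B,B)$, and 0 otherwise. The two pure equilibria have index $+1$ and the mixed one has index $-1$. Let $G$ and $G'$ be copies of this game, played by different pairs of people, and let $h$ exchange the pure equilibria.*

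*Theorem 13 gives a game with exactly three equilibria, in which the first pair plays $(A,A)$ precisely when the second plays $(B,B)$. For each pair, everyone else is silent. A statistician who favors $(A,A)$, which is both payoff dominant and risk dominant, therefore reaches opposite conclusions depending on which pair she models.*

In the construction so far, the outsiders who appear in Eq. 4 are indifferent when they abstain. For regular games this can be avoided.

**Theorem 14** *If $G$ and $G'$ are regular, the common extension in Theorem 13 can be chosen to be a strict extension of both.*

**Proof** I replace the link of Lemma 6(ii) for $G$ by one in which the field of $G$ is unchanged on a whole neighborhood of the outsiders' response. The same is done for $G'$.

Write $\Delta=\Delta_G\subset\mathbb R^d$ and $\Pi=\Pi_\Delta$. On all of $\mathbb R^d$ put $T(z)=\Pi z+U_{\Pi z}$ and $\nu=\mathrm{id}-T$. Let $B$ bound the absolute values of the coordinates of $T$.

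The zeros of $\nu$ are the points $q+U_q$ with $q\in E(G)$. Unused moves are strictly worse at $q$, so near such a zero $\Pi$ is affine, with linear part $J$. Thus $D\nu=I-J-(DU_q)J$ at the zero. If $D\nu\,\zeta=0$, applying $J$ and using regularity gives $J\zeta=0$, and then $\zeta=0$. So $\nu$ is a local homeomorphism at each zero. It is also proper. Hence for some $\delta>0$ the preimage of the ball $\{|w|\le2\delta\}$ is a finite disjoint union of compact sets $N_k$, each mapped homeomorphically onto the ball.

Let $\eta(w)=\theta(|w|)\,w$, where $\theta$ is 0 on $[0,\delta]$, is 1 on $[2\delta,\infty)$, and is linear in between. Let $Z$ be the set of pairs $(q,w)\in\Delta\times\mathbb R^d$ such that $q$ solves $(\Delta,U+\eta(w))$. The substitution $z=q+U_q+\eta(w)$ identifies $Z$ with $\{(z,w):\nu(z)=\eta(w)\}$. Define on $Z$
$$\mu(q,w)=\begin{cases}(\nu|_{N_k})^{-1}(w)&\text{if }|w|\le2\delta\text{ and }z\in N_k,\\ z&\text{if }|w|\ge2\delta.\end{cases}$$
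This is a semialgebraic map. For each $w$ it carries the corresponding slice of $Z$ bijectively onto $\nu^{-1}(w)$. So $\mu:Z\to\mathbb R^d$ is a bijection, and $\nu(\mu(q,w))=w$. In particular every coordinate of $\mu-w$ lies in $[-B,B]$.

Take $Q=[-R,R]^d$ and $W=[-R',R']^d$, with $R>B$ and $R'>R+B$. Extend $\mu$ from $Z\cap(\Delta\times W)$ to $\Delta\times W$, keeping the bound on $\mu-w$. For $(q,w,y)\in\Delta\times W\times Q$ use the field
$$\big(U_q+\eta(w),\ \ y-\mu(q,w),\ \ -w\big).\tag{5}$$
The second block points strictly inward on $\partial W$. So it is solved exactly when $y=\mu(q,w)$.

Given $y$, the first two blocks say that $(q,w)\in Z$ and $\mu(q,w)=y$. There is exactly one such pair, and it has $w=\nu(y)\in W$. The third block becomes $T(y)-y$. So the system reduces to $[T]$.

Given $q$, suppose a solution of the last two blocks has $w_j>0$. The third block forces $y_j=-R$, whereas $y_j=\mu_j(q,w)>-B$. This is a contradiction, and $w_j<0$ is excluded in the same way. So the unique solution is $w=0$, $y=\mu(q,0)$, and the system reduces to $G$.

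Use this link at the $G$ end of the proof of Proposition 9. Eq. 2 alters only the field of the middle system. So in the final system the field of $G$ is still $U_q+\eta(w)$, and $w=0$ in the response to every $q$.

In Lemma 12, the functions $g_{ic}$ for the players of $G$ are now the coordinates of $\eta(w)$. Give their gates the inputs
$$\big(\pm g_{ic}-(\delta-|w|)_+\big)/M.$$
The positive parts are unchanged, since $g_{ic}=0$ whenever $|w|<\delta$. At $w=0$ the inputs are negative, so the players of these gates strictly prefer move 0. They include all the outsiders who enter the utilities of the players of $G$. **QED.**

## 4. Equilibrium concepts and PGT

### 4.1 Games with finitely many equilibria

A **rule** assigns numbers $P(q\mid G)$, summing to 1, to the equilibria of every finite game with finitely many equilibria. I allow negative numbers, and call the rule **probabilistic** if there are none. The rule is **coherent** if
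$$P\big((q,\rho(q))\mid\widehat G\big)=P(q\mid G)\tag{6}$$
whenever $\widehat G$ is an extension of $G$. No continuity, symmetry or functional form is assumed.

**Theorem 15** *A rule is coherent if and only if $P(q\mid G)$ depends only on the index of $q$ and on the multiset of indices of all the equilibria of $G$.*

**Proof** Such a rule is coherent by Lemma 4.

Conversely, let $G$ and $G'$ have the same multiset of indices, and let $q\in E(G)$ and $q'\in E(G')$ have the same index. The two games may coincide. Let $G''$ be a copy of $G$ on new players, and let $q''$ be the copy of $q$. There are index-preserving bijections from $E(G)$ and from $E(G')$ onto $E(G'')$, taking $q$ and $q'$ respectively to $q''$. A bijection of finite sets is a semialgebraic homeomorphism. So Theorem 13 and Eq. 6 give
$$P(q\mid G)=P(q''\mid G'')=P(q'\mid G').$$
**QED.**

Two further requirements are natural. A rule is **independent** if, whenever two games are played side by side by disjoint sets of players,
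$$P((q,q')\mid G\times G')=P(q\mid G)\,P(q'\mid G').$$
It satisfies **small worlds** if, whenever players who do not enter the utilities of the original players are added to $G$ and the number of equilibria stays finite, the marginal of the new prediction is $P(\cdot\mid G)$. This is the version for distributions of the axiom of Mertens (1992). Unlike coherence, it lets the added players have several equilibria.

The uniform rule is coherent and independent. So is the **index rule**, $P(q\mid G)=\operatorname{ind}(q)$. The index rule also satisfies small worlds, by the second homotopy in Eq. 1.

**Theorem 16** *Let $P$ be a rule that satisfies Eq. 6 for all strict extensions of regular games.*

*i) There are numbers $a_m$ and $b_m$ such that, in every regular game with $2m+1$ equilibria, each equilibrium of index $+1$ has weight $a_m$ and each of index $-1$ has weight $b_m$.*

*ii) If $P$ is independent, then either it is the uniform rule on all regular games or it is the index rule on all regular games. If $P$ is also probabilistic, it is uniform on them.*

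*iii) If $P$ satisfies small worlds, it is the index rule on all regular games. In particular it is not probabilistic.*

**Proof** Part (i) follows from the proof of Theorem 15, with Theorem 14 in place of Theorem 13. Note that
$$(m+1)a_m+mb_m=1.\tag{7}$$
There is nothing more to prove for $m=0$.

For (ii), play side by side two regular games with $2m+1$ and $2l+1$ equilibria, where $m,l\ge1$. The combined game is regular. A pair of equilibria of index $+1$ has index $+1$, and so does a pair of index $-1$. Hence $a_ma_l=b_mb_l$. Taking $l=m$ gives $b_m=\pm a_m$. By Eq. 7 these numbers are nonzero, so the sign is the same for all $m$. The plus sign gives $a_m=b_m=1/(2m+1)$. The minus sign gives $a_m=1$ and $b_m=-1$.

For (iii), let $G_m$ consist of $m$ pairs of players with moves $\{0,1\}$, with the pairs in a fixed order. Move 0 pays nothing. Move 1 pays the partner's move, minus $\frac12$, minus the number of players in earlier pairs who make move 0.

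One equilibrium has everyone making move 1. In each of the others, some number of initial pairs make move 1, the next pair either makes move 0 or mixes equally, and all later pairs make move 0. So $G_m$ has $m+1$ strict equilibria and $m$ mixed ones. All are regular, and the mixed ones have index $-1$.

The last pair of $G_{m+1}$ does not enter the utilities of $G_m$. The all-zero equilibrium of $G_m$ has one continuation in $G_{m+1}$, which is strict. The all-one equilibrium has two strict continuations and one mixed one. Small worlds therefore gives
$$a_m=a_{m+1},\qquad a_m=2a_{m+1}+b_{m+1}.$$
So $b_{m+1}=-a_{m+1}$. Eq. 7 now gives $a_m=a_{m+1}=1$ and $b_m=-1$, for every $m\ge1$. **QED.**

Part (i) also limits the selection of a single equilibrium. A coherent rule cannot select one in any regular game with five or more equilibria. In a regular game with three, the only one it could select is the one of index $-1$.

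**Example 2** *Play two copies of the game in Example 1 side by side. The equilibrium in which both pairs mix has index $+1$ and positive entropy. The pure equilibria have index $+1$ and entropy zero. So the weights $e^{\alpha S(q)}$ define a coherent rule only when $\alpha=0$.*

*For a single copy, Theorem 16(ii) fixes the predicted distribution of moves under every coherent, independent, probabilistic rule. It gives probability $10/27$ to $(A,A)$, $13/27$ to $(B,B)$, and $2/27$ to each mismatch.*

### 4.2 Arbitrary finite games

When there is a continuum of equilibria, coherence means that the prediction for $G$ is the marginal of the prediction for each extension of $G$.

**Proposition 17** *There is no coherent way to assign to every finite game a Borel probability distribution on its equilibria.*

**Proof** On $[-2,2]^2$ take the field
$$V(z)=(1-|z|^2)_+\,(1,0)-(|z|^2-1)_+\,z.$$
Its solution set is the unit circle. By Lemmas 12 and 4, some finite game $G$ has an equilibrium set semialgebraically homeomorphic to that circle.

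This set has one component, so every homeomorphism of it preserves the index. Apply Theorem 13 to $G$ and a copy of $G$. It shows that the prediction for $G$ is invariant under all semialgebraic homeomorphisms of the circle. So all proper closed arcs of positive length have the same probability. That probability is zero, since there are infinitely many disjoint arcs. But two arcs cover the circle. **QED.**

One can still assign probabilities to components. Call such an assignment coherent if corresponding components of a game and its extension receive the same probability. Call a component **dominated** if there is a weakly dominated move that some player makes with probability one at every point of it.

**Theorem 18** *Let $C$ be a component of the equilibria of a finite game $G$. Then $C$ has index zero if and only if, under a common extension of $G$ and some other finite game, $C$ corresponds to a dominated component of that game.*

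*Consequently, if a coherent assignment of probabilities to the components of all finite games gives probability zero to dominated components, it gives probability zero to every component of index zero. The uniform distribution on the components of nonzero index is such an assignment.*

**Proof** Suppose a component is dominated. Subtract a small $\epsilon>0$ from the utility of the dominated move. The move becomes strictly dominated, so no equilibrium remains near the component. By homotopy invariance its index is zero. With Lemma 4 this proves the "if" direction.

Now let $C$ have index zero. By Lemma 6(ii), identify $E(G)$ with the fixed point set $\Gamma$ of a map $T:Q\to\operatorname{int}Q$, preserving indices. Put $v=T-\mathrm{id}$. Let $O$ be the open $\epsilon$-neighborhood of $C$, with $\epsilon$ so small that $\overline O$ lies in $\operatorname{int}Q$ and misses $\Gamma\setminus C$. This set is connected and semialgebraic. By Hopf's theorem and Lemma 1, there is a semialgebraic field $\tilde v$ on $Q$ that equals $v$ outside $O$ and has no zero in $O$.

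Add a player who makes move 1 with probability $s$. Give her the field $(0,\operatorname{dist}(z,C))$, and give $z\in Q$ the field
$$(1-s)\,v(z)+s\,\tilde v(z).$$
In a solution with $z\notin C$ we must have $s=1$, and then $z\in\Gamma\setminus C$. In a solution with $z\in C$ we must have $s\tilde v(z)=0$, so $s=0$. Thus the solution set is
$$\big((\Gamma\setminus C)\times\{1\}\big)\cup\big(C\times\{0\}\big),$$
and it projects homeomorphically onto $\Gamma$.

Outside $\overline O$ the field of $z$ is $v$. So the second homotopy in Eq. 1 shows that the components of $\Gamma\setminus C$ keep their indices. The indices sum to 1, so $C\times\{0\}$ has index zero.

Turn this system into a game $G'$ by Lemma 12, with $u_0=0$. By Eq. 4, the added player receives 0 from move 0. From move 1 she receives $M$ times the move of a gate player. So move 0 is weakly dominated, and the component corresponding to $C$ is dominated. Theorem 13 supplies the common extension of $G$ and $G'$.

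The first consequence is now immediate. For the second, components of nonzero index exist because the indices sum to 1. They are preserved by extensions, and none is dominated. **QED.**

Every component of nonzero index contains a stable set in the sense of Mertens (Demichelis and Ritzberger (2003)). So coherence, together with this weak form of admissibility, confines the prediction to components that contain stable sets. This holds in every finite game, with any number of players.

## 5. Limits and other applications

The results concern predictions supported on equilibria. They apply to a PGT posterior for perfectly rational players, and to any equilibrium-supported limit of posteriors as rationality grows. They do not constrain a posterior at a fixed finite rationality, where outsiders may interfere by mistake.

The common extension can be large, and I have not shown that it can be chosen regular. This is why the rules of Section 4.1 must be defined on all games with finitely many equilibria, even though the conclusions of Theorem 16 concern regular ones. I also do not claim that a learning process would find the outsiders' unique equilibrium. Requiring that would weaken coherence, and it is an open question which further invariants would then appear.

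Finally, Theorem 13 does not mention probabilities. It applies equally to rankings of equilibria, to set-valued refinements, and to selection equations in econometric models. If such a method distinguishes two equilibria of equal index in a regular game, then some silent outsiders change its answer in some game. Its user therefore needs assumptions about how people outside the model behave away from equilibrium.

## References

P. Bajari, H. Hong, and S. P. Ryan. Identification and estimation of a discrete game of complete information. *Econometrica*, 78:1529–1568, 2010.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

F. Brandl and F. Brandt. A robust characterization of Nash equilibrium. arXiv:2307.03079, 2023.

V. Bubelis. On equilibria in finite games. *International Journal of Game Theory*, 8:65–79, 1979.

C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39:195–259, 2009.

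R. S. Datta. Universality of Nash equilibria. *Mathematics of Operations Research*, 28:424–432, 2003.

S. Demichelis and F. Germano. On the indices of zeros of Nash fields. *Journal of Economic Theory*, 94:192–217, 2000.

S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. *Journal of Economic Theory*, 113:51–75, 2003.

A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.

S. Govindan, R. Laraki, and L. Pahl. On sustainable equilibria. *Journal of Economic Theory*, 213, 2023a.

S. Govindan, R. Laraki, and L. Pahl. O'Neill's theorem for games. arXiv:2312.03392, 2023b.

S. Govindan and R. Wilson. Essential equilibria. *Proceedings of the National Academy of Sciences*, 102:15706–15711, 2005.

S. Govindan and R. Wilson. Axiomatic equilibrium selection for generic two-player games. *Econometrica*, 80:1639–1699, 2012.

S. Govindan and R. Wilson. Axiomatic equilibrium selection: The case of generic extensive form games. arXiv:2504.16908, 2025.

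A. Granas and J. Dugundji. *Fixed Point Theory*. Springer, 2003.

F. Gul, D. Pearce, and E. Stacchetti. A bound on the proportion of pure strategy equilibria in generic games. *Mathematics of Operations Research*, 18:548–552, 1993.

J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2:235–250, 1973.

J. C. Harsanyi and R. Selten. *A General Theory of Equilibrium Selection in Games*. MIT Press, 1988.

V. L. Klee. Some topological properties of convex sets. *Transactions of the American Mathematical Society*, 78:30–45, 1955.

E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 54:1003–1037, 1986.

P. Kooreman. Estimation of econometric models of some discrete games. *Journal of Applied Econometrics*, 9:255–268, 1994.

Y. J. Levy. Projections and functions of Nash equilibria. *International Journal of Game Theory*, 45:435–459, 2016.

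J.-F. Mertens. The small worlds axiom for stable equilibria. *Games and Economic Behavior*, 4:553–564, 1992.

H. Norde, J. Potters, H. Reijnierse, and D. Vermeulen. Equilibrium selection and consistency. *Games and Economic Behavior*, 12:219–225, 1996.

E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. *Operations Research Letters*, 44:19–24, 2016.

D. H. Wolpert. Statistical prediction of the outcome of a game. Manuscript, NASA Ames Research Center, circa 2008.
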